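\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\LARGE Optimal rates of uniform weak convergence for poverty measures with relative poverty lines\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
Seck and Lo studied the weak convergence of empirical poverty indices, uniformly in the weighting and deprivation functions, when the poverty line is estimated. We determine how fast this convergence can be in Prokhorov distance. We assume smooth weights, bounded monotone deprivation functions, a regular income density, and a line that is a fraction of a quantile or, given a third moment, of the mean. For scale-invariant indices the exact rate is $n^{-1/2}\log n$, as if the line were known, and the same holds for translation-invariant indices. For the two families taken together the rate drops to $n^{-1/4}(\log n)^{3/4}$, and no estimator approaches the same Gaussian limit faster in the local minimax sense. Every intermediate power of $n$ also occurs. If the level curves of the deprivation functions are smooth and their slopes are $\gamma$-H\"older in income, with $\gamma<1/2$, the distance is $O((\log n/n)^{1/(4-4\gamma)}\sqrt{\log n})$. For an explicit class this is the local minimax rate over all estimators.\\

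\textit{\textbf{2020 AMS Classification}}: 60F17, 62C20, 62G20, 62G30, 62P20.

\section{Introduction}
Consider a population in which income is a positive random variable $Y$ with distribution function $G$ and density $g$, and in which the poverty line $z=z(G)$ is a fraction of the mean or of a quantile. Seck and Lo \cite{sl} write the usual poverty indices as
\begin{equation}\label{J}
J(w,f)=\int_0^z w[G(y),G(z)]\,f(y,z)\,dG(y).
\end{equation}
Here $w$ weights the ranks, and $f$, which is non-increasing in $y$, measures deprivation. They state a central limit theorem for the plug-in estimator $\hat J_n$ that is uniform in $(w,f)$ and has no rate. We ask how fast the convergence is, and whether another estimator could make it faster.

Two families of deprivation functions are classical \cite{bd}. An index is \emph{relative} if $f(y,z)$ depends only on $y/z$, as for the Foster--Greer--Thorbecke (FGT), Sen, Shorrocks and Kakwani indices. It is \emph{absolute} if $f(y,z)$ depends only on $z-y$. These words describe the index; the line is estimated in both cases.

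The standard treatment of an estimated line $\hat z$ is to linearize in $\hat z-z$. This discards increments of the empirical process over distances of order $n^{-1/2}$, which have the size $n^{-1/4}$ familiar from Bahadur \cite{bah} and Kiefer \cite{kie}. We show that the loss is an artefact of the method for some classes of indices, and that for others no estimator can avoid it. What matters is how the level curves of the deprivation functions cross as the line moves. Table \ref{tab} lists the results. They hold for smooth weights and bounded $f$, under conditions (A.1--3) of Section 2.

\begin{table}[htbp]
\begin{center}
\small
\begin{tabular}{lll}
\hline
Deprivation functions & Upper bound for $\hat J_n$ & Matching lower bound\\
\hline
Relative only, or absolute only & $n^{-1/2}\log n$ & order-preserving estimators\\
Non-crossing level curves & $n^{-1/2}(\log n)^{3/2}$ & not claimed\\
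$\gamma$-H\"older slopes, $0<\gamma<1/2$ & $(\log n/n)^{1/(4-4\gamma)}\sqrt{\log n}$ & all estimators, for some class\\
Relative and absolute together & $n^{-1/4}(\log n)^{3/4}$ & all estimators\\
\hline
\end{tabular}
\end{center}
\caption{Prokhorov distance to the Gaussian limit of $\sqrt n(\hat J_n-J)$. The lower bounds for all estimators are local minimax bounds.}
\label{tab}
\end{table}

Asymptotic normality with an estimated line was studied by Preston \cite{pre}, Davidson and Duclos \cite{dd} and Zheng \cite{zh}; see \cite{lkd} for recent work on asymptotic representations of such indices. For the empirical process itself, the optimal rate $n^{-1/2}\log n$ is due to Koml\'os, Major and Tusn\'ady \cite{kmt}. Its extensions to classes of functions (see \cite{cy}) reach $\hat J_n$ only after linearization. Burke et al.\ \cite{bccr} treat an estimated parameter in the centering of the empirical process, whereas here it enters the argument. Beirlant and Deheuvels \cite{bde} obtain rates of Bahadur--Kiefer type for P--P plots, where the argument is also random.

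The closest precedents for our upper bound are the results of Cs\"org\H{o} and R\'ev\'esz \cite{cr} on sample quantiles and of Portnoy \cite{por} on regression quantiles. In both, a process is much nearer to a Gaussian law than to its own linear term. We know of no earlier result of this kind for poverty indices, of the transition at $\gamma=1/2$, or of a lower bound on the distance to the limit that covers all estimators. Our upper bound uses L\'evy's dyadic construction to couple a Brownian bridge with a time-changed one. Our lower bound uses Le Cam's two-point method: an estimator whose law is too close to the limit reveals the true line too accurately.

Section 2 sets up the problem and gives the rates for $\hat J_n$. Section 3 proves the lower bounds for arbitrary estimators, and Section 4 draws a consequence for tests. The upper bound is proved in the Appendix.

\section{The estimator and its rates of convergence}
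Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with order statistics $Y_{j,n}$, mean $\bar Y$ and empirical distribution function $G_n$. Fix $0<k\le1$. We consider two lines, each with its estimator and its influence function $\zeta$ (up to an additive constant):
\begin{itemize}
\item the \emph{mean line}: $z=k\E Y$, $\hat z=k\bar Y$, $\zeta(y)=ky$;
\item the \emph{quantile line}: $z=km$ with $m=G^{-1}(p)$ and $0<p<1$, $\hat z=kY_{\lceil np\rceil,n}$, $\zeta(y)=-k\,\I(y\le m)/g(m)$.
\end{itemize}
The estimator of \cite{sl} is
\begin{equation}\label{Jn}
\hat J_n(w,f)=\frac1n\sum_{j=1}^n w[G_n(Y_{j,n}),G_n(\hat z)]\,f(Y_{j,n},\hat z)\,\I(Y_{j,n}\le\hat z).
\end{equation}
Our conditions on the distribution are the following.
\begin{itemize}
\item[(A.1)] The density $g$, extended by zero to the negative half-line, is Lipschitz on $\R$, and for some $q>2$,
$$\E|g'(Y)/g(Y)|^q+\E|Yg'(Y)/g(Y)|^2<\infty.$$
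\item[(A.2)] $0<G(z)<1$. Moreover, $\E Y^3<\infty$ for the mean line, and $g(m)>0$ for the quantile line.
\end{itemize}
They hold for lognormal laws and for gamma laws with shape greater than 2. Condition (A.1) forces $g(0)=0$, so it excludes the exponential law.

The classes of functions in \cite{sl} are closed under multiplication by positive constants, and must be normalized before a uniform distance makes sense. Fix $K\ge1$. Let $\mathcal W$ be the class of continuous weights $w$ whose primitive $W(u,v)=\int_0^uw(x,v)\,dx$ has first partial derivatives that are bounded by $K$ and $K$-Lipschitz on the convex set
$$D=\{(u,v):0\le u\le v,\ G(z)/2\le v\le1\}.$$
It contains $w\equiv1$. For $K$ large it contains the weights of Sen and Shorrocks, and those of Kakwani with order in a given bounded subset of $[1,\infty)$.

We describe deprivation functions through their level curves. A \emph{threshold} is a continuous function $\tau:(0,\infty)\to\R$ with $\tau(s)\le s$, where $s$ stands for a possible value of the line. Put $f_\tau(y,s)=\I(y\le\tau(s))$. For a class $\T$ of thresholds, with the topology of locally uniform convergence, let
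$$\mathcal F(\T)=\Big\{f=\int f_\tau\,\nu(d\tau):\ \nu\text{ a Borel measure on }\T\text{ of mass at most }1\Big\}.$$
The main examples are
$$\T_R=\{s\mapsto ts:0\le t\le1\},\qquad \T_A=\{s\mapsto s-t:t\ge0\}.$$
On $\{y\le s\}$ they generate all relative, respectively all absolute, deprivation functions that take values in $[0,1]$ and are non-increasing and left-continuous in $y$. The whole FGT family is included, while the unbounded Watts function is not. For $0\le\gamma\le1$ we assume:
\begin{itemize}
\item[(A.3)] $\T$ contains the identity $\iota(s)=s$. On an open interval $I\ni z$, every $\tau\in\T$ is twice differentiable with $|\tau'|,|\tau''|\le K$. Finally, $\T$ has \emph{exponent} $\gamma$, meaning that
\begin{equation}\label{exp}
|\tau'(z)-\tilde\tau'(z)|\le 2K\,|\tau(z)-\tilde\tau(z)|^\gamma,\qquad \tau,\tilde\tau\in\T.
\end{equation}
\end{itemize}
With the convention $0^0=1$, inequality \eqref{exp} is no restriction when $\gamma=0$. Each of $\T_R$ and $\T_A$ has exponent 1. Their union has only exponent 0, because two thresholds with different slopes pass through each point $(z,y)$ with $0<y<z$.

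We now define the limit. Let $(B,Z)$ be centered and jointly Gaussian, where $B$ is a Brownian bridge, ${\rm Var}\,Z={\rm Var}\,\zeta(Y)$ and ${\rm cov}(B(G(y)),Z)={\rm cov}(\I(Y\le y),\zeta(Y))$. Put
\begin{equation}\label{xi}
u_\tau=G(\tau(z)),\qquad d_\tau=\tau'(z)\,g(\tau(z)),\qquad \xi(\tau)=B(u_\tau)+d_\tau Z.
\end{equation}
For $f=\int f_\tau\,\nu(d\tau)$, with one representing measure fixed for each $f$, put
\begin{equation}\label{X}
\X(w,f)=\int\big\{\partial_uW(u_\tau,G(z))\,\xi(\tau)+\partial_vW(u_\tau,G(z))\,\xi(\iota)\big\}\,\nu(d\tau).
\end{equation}
In particular $J(1,f_\tau)=u_\tau$ and $\X(1,f_\tau)=\xi(\tau)$.

An \emph{estimator} $T_n$ is any family of real statistics $T_n(w,f)$, possibly randomized. Let $\pi_n(T_n,G)$ be the infimum of those $\varepsilon>0$ for which $T_n$, computed from a sample from $G$, and a copy of $\X$ can be defined on one probability space so that
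$$\PP^*\Big(\sup_{\mathcal W\times\mathcal F(\T)}\big|\sqrt n\,(T_n-J)-\X\big|>\varepsilon\Big)\le\varepsilon,$$
where $\PP^*$ is outer probability. This is the coupling form of the Prokhorov distance \cite{str}. To compare estimators we use the scale family $G_\theta(y)=G(y/\theta)$, whose line is $\theta z$. In $\pi_n(T_n,G_\theta)$, both $J$ and $\X$ are computed from $G_\theta$.

Throughout, $h_n=\sqrt{\log n/n}$ and $\|\cdot\|$ is the supremum norm. The letters $c,C$ denote positive constants that depend only on $G$, the line, $I$, $K$ and $\gamma$. Inequalities involving $n$ are asserted for all large $n$.

We shall need one consequence of (A.1). If $b$ is bounded and $\gamma$-H\"older on an interval, then on that interval
\begin{equation}\label{hol}
|b(x)g(x)-b(y)g(y)|\le C\,|G(x)-G(y)|^\lambda,\qquad \lambda=\min(\gamma,1-1/q),
\end{equation}
where $C$ also depends on the bounds for $b$. Indeed, let $\Delta=|G(x)-G(y)|$ and let $g_*$ be the minimum of $g$ between $x$ and $y$. H\"older's inequality applied to $\int|g'/g|\,dG$ shows that $g(x)$ and $g(y)$ are within $C\Delta^{1-1/q}$ of $g_*$. Also $g_*|x-y|\le\Delta$ and $g$ is bounded, so $g_*|b(x)-b(y)|\le C\Delta^\gamma$.

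Our first result is a floor for the rate, in the spirit of the classical argument that the rate in \cite{kmt} is optimal. Call $T_n$ \emph{order-preserving} if $T_n(1,f)\le T_n(1,\tilde f)$ whenever $f\le\tilde f$. The estimator \eqref{Jn} has this property.

\begin{proposition}\label{floor}
Assume (A.1--3), and let $\T$ contain $\T_R$ or $\T_A$. Then every order-preserving estimator satisfies $\pi_n(T_n,G)\ge\frac19\,n^{-1/2}\log n$.
\end{proposition}
\textbf{Proof.} Let $\delta=\log n/(4n)$ and $N=\lfloor G(z)/\delta\rfloor$. In $\T_R$ or $\T_A$, choose $\tau_0\le\dots\le\tau_N$ with $\tau_j(z)\in[0,z]$ and $u_{\tau_j}=j\delta$. As $T_n$ preserves order, every increment of $j\mapsto\sqrt n(T_n-J)(1,f_{\tau_j})$ is at least $-\sqrt n\,\delta=-\frac14n^{-1/2}\log n$.

Write $B(u)=B_0(u)-uB_0(1)$ with $B_0$ a Brownian motion, and apply \eqref{hol} with $b(y)=y/z$ or $b\equiv1$. Uniformly in $j$,
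$$\xi(\tau_j)-\xi(\tau_{j-1})=\sqrt\delta\,\eta_j+O_{\PP}(\delta^{1-1/q})=\sqrt\delta\,\eta_j+o_{\PP}(n^{-1/2}),$$
where the $\eta_j$ are independent standard normal variables. With probability tending to one, some $\eta_j$ is below $-\sqrt{\log n}$, and the corresponding increment of $\xi$ is below $-(\frac12-o(1))n^{-1/2}\log n$. In any coupling, the two processes then differ by at least $(\frac18-o(1))n^{-1/2}\log n$ at $\tau_j$ or at $\tau_{j-1}$. $\square$\\

The upper bound is stated in terms of
\begin{equation}\label{rho}
\rho_n(\gamma)=\begin{cases}(\log n/n)^{1/(4-4\gamma)}\sqrt{\log n},&0\le\gamma<1/2,\\ n^{-1/2}(\log n)^{3/2},&\gamma=1/2,\\ n^{-1/2}\log n,&1/2<\gamma\le1.\end{cases}
\end{equation}

\begin{theorem}\label{upper}
If (A.1--3) hold with exponent $\gamma$, then
$$\sup_{|\theta-1|\le h_n}\pi_n(\hat J_n,G_\theta)\le C\rho_n(\gamma).$$
In particular, $\pi_n(\hat J_n,G)$ is of exact order $n^{-1/2}\log n$ for $\T=\T_R$ and for $\T=\T_A$.
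\end{theorem}

\noindent\textbf{Remark 1.} The critical exponent $1/2$ has a geometric meaning: after enlarging $K$, it holds whenever the thresholds do not cross on $I$. To see this, let $\phi=\tau-\tilde\tau\ge0$ on $[z-\delta,z+\delta]\subset I$. Taylor's formula gives $|\phi'(z)|\,t\le\phi(z)+Kt^2$ for $0<t\le\delta$. If $\phi(z)\le\delta^2$, letting $t\to\sqrt{\phi(z)}$ gives $|\phi'(z)|\le(1+K)\sqrt{\phi(z)}$. Otherwise $|\phi'(z)|\le2K\le2K\sqrt{\phi(z)}/\delta$. We do not know whether the extra factor $\sqrt{\log n}$ at $\gamma=1/2$ is needed.\\

\noindent\textbf{Remark 2.} For rank-dependent weights, the covariance of \eqref{X} contains cross terms between the fluctuation of the ranks and the other fluctuations. These are absent from the kernel displayed in \cite{sl}. We derive the limit afresh and use no result of that paper.\\

The first assertion of Theorem \ref{upper} is proved in the Appendix. The second follows from it and Proposition \ref{floor}.

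\section{Lower bounds for arbitrary estimators}
For $\gamma<1/2$, the bound in Theorem \ref{upper} is slower than the rate of \cite{kmt} by a power of $n$. One might hope to recover the loss by smoothing, by randomizing, or by estimating the line differently. The next theorem rules this out. Put
$$R_n(\T)=\inf_{T_n}\ \sup_{|\theta-1|\le h_n}\pi_n(T_n,G_\theta).$$
The infimum is over all estimators, including those that use knowledge of $G$.

\begin{theorem}\label{lower}
Assume (A.1--2).
\begin{itemize}
\item[(i)] For $\T=\T_R\cup\T_A$, both $R_n(\T)$ and $\pi_n(\hat J_n,G)$ are of exact order $\rho_n(0)=n^{-1/4}(\log n)^{3/4}$. Moreover, every sequence of estimators satisfies
$$\limsup_{n\to\infty}\ \pi_n(T_n,G_\theta)/\rho_n(0)\ge c$$
for all but countably many $\theta\in[1/2,2]$.
\item[(ii)] For each $0<\gamma<1/2$ there is a class $\T$, satisfying (A.3) with exponent $\gamma$ for suitable $I$ and $K$, for which $R_n(\T)$ is of exact order $\rho_n(\gamma)$.
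\end{itemize}
\end{theorem}

We first record that nearby scales cannot be told apart. By (A.1), the density of $\log Y$ is locally absolutely continuous and has finite Fisher information $i_0=\E(1+Yg'(Y)/g(Y))^2$. The Hellinger affinity of $G_{\theta_0}$ and $G_{\theta_1}$ is therefore at least $1-\frac18i_0\log^2(\theta_1/\theta_0)$. By Le Cam's inequality \cite[Lemma 2.3]{tsy}, the two error probabilities of any test based on $n$ observations add up to at least half the $2n$-th power of this affinity. Hence there is $c_0\in(0,1]$ such that
\begin{equation}\label{lecam}
\PP_{\theta_0}(E)+\PP_{\theta_1}(E^c)\ge\tfrac12n^{-1/8}
\quad\text{if }\theta_0,\theta_1\in[1/2,2],\ |\theta_0-\theta_1|\le c_0h_n,
\end{equation}
for every event $E$ determined by the sample and an independent randomization.

\begin{lemma}\label{cross}
Assume (A.1--3). Let $\theta_0,\theta_1$ be as in \eqref{lecam}, with lines $z_i=\theta_iz\in I$. Let $N=\lceil n^{1/5}\rceil$ and $0<r\le h_n$. Suppose that $\T$ contains $4N$ pairs $(\tau_j,\tilde\tau_j)$ such that
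\begin{itemize}
\item[(a)] $\tau_j(z_1)=\tilde\tau_j(z_1)$ for every $j$;
\item[(b)] the intervals with endpoints $\tau_j(z_0)$ and $\tilde\tau_j(z_0)$ are disjoint, and each has $G_{\theta_0}$-probability at least $r$.
\end{itemize}
Then every estimator satisfies $\max_{i=0,1}\pi_n(T_n,G_{\theta_i})\ge\frac1{18}\sqrt{r\log n}$.
\end{lemma}
\textbf{Proof.} Let $\varepsilon=\frac18\sqrt{r\log N}$, which is at least $\frac1{18}\sqrt{r\log n}$, and suppose that both distances are smaller than $\varepsilon$. Write $u^i,d^i,\xi^i$ for the quantities \eqref{xi} under $G_{\theta_i}$, and $T_n(\tau)$ for $T_n(1,f_\tau)$.

Divide the pairs into $N$ blocks of four. For each block, choose a unit vector $(\omega_j)\in\R^4$ orthogonal to the three vectors
$$(u^0_{\tau_j}-u^0_{\tilde\tau_j})_j,\qquad (d^0_{\tau_j}-d^0_{\tilde\tau_j})_j,\qquad (d^1_{\tau_j}-d^1_{\tilde\tau_j})_j.$$
For a function $x$ on $\T$, let $S_l(x)=\sum_j\omega_j[x(\tau_j)-x(\tilde\tau_j)]$, summed over block $l$. Then $|S_l(x)|\le4\|x\|$. Consider the event
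$$E=\Big\{\max_{l\le N}\sqrt n\,|S_l(T_n)|\le4\varepsilon\Big\}.$$
By (a) and the choice of $\omega$, we have $S_l(u^1)=0$ and $S_l(\xi^1)=0$ for all $l$. Hence $\PP_{\theta_1}(E^c)\le\varepsilon$.

Under $G_{\theta_0}$, write again $B(u)=B_0(u)-uB_0(1)$. The terms in $Z$ and in $B_0(1)$ cancel, leaving
$$S_l(\xi^0)=\sum_j\omega_j\big[B_0(u^0_{\tau_j})-B_0(u^0_{\tilde\tau_j})\big].$$
By (b), these are independent centered normal variables with variances at least $r$. Shifting such a variable can only reduce the probability of a symmetric interval. So, with $\eta$ standard normal,
\begin{align*}
\PP_{\theta_0}(E)&\le\varepsilon+\PP\Big(\max_l|S_l(\xi^0)+\sqrt n\,S_l(u^0)|\le8\varepsilon\Big)\\
&\le\varepsilon+\PP\big(|\eta|\le\sqrt{\log N}\big)^N\le\varepsilon+\exp(-N^{1/3}).
\end{align*}
Since $\varepsilon\le\rho_n(0)=o(n^{-1/8})$, the two bounds contradict \eqref{lecam}. $\square$\\

\noindent\textbf{Proof of Theorem \ref{lower}.} The upper bounds come from Theorem \ref{upper}.

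(i) Here we may take $I=(0,\infty)$. Let $\theta_0,\theta_1\in[1/2,2]$ satisfy $c_0h_n/2\le|\theta_0-\theta_1|\le c_0h_n$. For $0<t<1$, the thresholds
$$\tau(s)=ts,\qquad\tilde\tau(s)=s-(1-t)z_1$$
agree at $z_1$ and differ by $(1-t)|z_0-z_1|$ at $z_0$. Since $G(z)>0$, there is a nondegenerate compact interval of values $t\in(0,1)$ on which $g(tz)>0$. Take $4N$ equally spaced values in it. Their spacing is much larger than $h_n$, so (b) holds with $r=ch_n$. Lemma \ref{cross} gives, uniformly in such $\theta_0,\theta_1$,
\begin{equation}\label{two}
\max_{i=0,1}\pi_n(T_n,G_{\theta_i})\ge c_1\rho_n(0).
\end{equation}
Taking $\theta_0=1$ bounds $R_n(\T)$ from below. A change of the unit of income permutes the thresholds in $\T$ and commutes with \eqref{Jn}. Thus $\pi_n(\hat J_n,G_\theta)$ does not depend on $\theta$, and \eqref{two} also bounds $\pi_n(\hat J_n,G)$.

Now let $\Theta_l$ be the set of $\theta\in[1/2,2]$ such that $\pi_n(T_n,G_\theta)<c_1\rho_n(0)$ for all $n\ge l$. For $l$ large, the intervals $[c_0h_n/2,c_0h_n]$ with $n\ge l$ cover $(0,c_0h_l]$. By \eqref{two}, distinct points of $\Theta_l$ are then more than $c_0h_l$ apart. So each $\Theta_l$ is finite, and their union is countable.

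(ii) Choose $y_0\in(0,z)$ with $g(y_0)>0$, and $t_0\in(0,1)$ with $y_0+t_0<z$. Let $b(t)=t^{2\gamma}\sin(1/t)$, and let $\T$ consist of $\iota$ and the thresholds
$$\tau_t(s)=\min\{s,\ y_0+t+(s-z)b(t)\},\qquad0<t\le t_0.$$
On a small interval $I$ around $z$ they are all affine. The function $b$ is $\gamma$-H\"older. Indeed, if $0<t'-t\le t^2$, then $|b(t')-b(t)|\le Ct^{2\gamma-2}(t'-t)\le C(t'-t)^\gamma$. If $t'-t>t^2$, then $t'^2\le4(t'-t)$ and $|b(t')-b(t)|\le2t'^{2\gamma}\le C(t'-t)^\gamma$. As $\tau_t(z)$ stays away from $\iota(z)$, condition (A.3) holds with exponent $\gamma$.

Take $\theta_0=1$ and $\theta_1=1+c_0h_n$, and put $h=z_1-z$. Then $\tau_t(z_1)=y_0+\psi(t)$ with $\psi(t)=t+hb(t)$. Let
$$t_j=\frac1{2\pi j+\pi/2},\qquad t_j'=\frac1{2\pi j},\qquad t_*=(h/2)^{1/(2-2\gamma)},$$
and consider those $j$ for which $t_*/2\le t_j\le t_*$. There are at least $c/t_*\ge4N$ of them. For each one, $t_j<t_j'<t_{j-1}$ and $t_j^2\le t_j'-t_j\le2t_j^2\le ht_j^{2\gamma}$. Therefore
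$$\psi(t_j')=t_j'\le t_j+ht_j^{2\gamma}=\psi(t_j)<\psi(t_{j-1}).$$
By continuity there is $x_j\in[t_j',t_{j-1})$ with $\psi(x_j)=\psi(t_j)$. The pairs $(\tau_{t_j},\tau_{x_j})$ satisfy (a). At $z$ they bound disjoint intervals near $y_0$, of length at least $t_*^2/4$. So (b) holds with $r=ch_n^{1/(1-\gamma)}$, and Lemma \ref{cross} gives $R_n(\T)\ge c\rho_n(\gamma)$. $\square$\\

\noindent\textbf{Remark 3.} The proofs use indicator deprivation functions, while \cite{sl} assumes differentiable ones. This makes no difference to Proposition \ref{floor} or to Theorem \ref{lower}(i). Approximate each $f_\tau$ that is used by a fixed sequence of smooth relative or absolute functions $f_l$, whose representing probability measures have supports shrinking to $\tau$. Extend the estimator by $T_n(1,f_\tau)=\limsup_lT_n(1,f_l)$. Both $J$ and $\X$ converge along this sequence under every $G_\theta$, so the extension does not increase $\pi_n$. It also preserves order along $\T_R$ and along $\T_A$ if $T_n$ does.\\

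\noindent\textbf{Remark 4.} The target in Theorem \ref{lower} is the limit $\X$ of the plug-in estimator. We make no claim about how fast an estimator may approach a different Gaussian law.

\section{Testing procedures}
Seck and Lo compare two populations $F$ and $G$ through the hypothesis $J_F=\alpha J_G$, for a given $\alpha>0$. Theorem \ref{upper} bounds the error of the Gaussian approximation when this hypothesis is tested for many relative indices at once.

Suppose that $F$ and $G$ satisfy (A.1--2), and that we have independent samples of size $n$ from each. Let $\mathcal C$ be a countable set of pairs $(w,f)$ with $f\in\mathcal F(\T_R)$ and with $w\in\mathcal W$ for both populations. Let $\X_F,\X_G$ be independent limits as in \eqref{X}, and let $\varsigma(w,f)$ be the standard deviation of $(\X_F-\alpha\X_G)(w,f)$. Put
$$M_n=\sup_{\mathcal C}\frac{\sqrt n\,|\hat J_F-\alpha\hat J_G|}{\varsigma},\qquad M=\sup_{\mathcal C}\frac{|\X_F-\alpha\X_G|}{\varsigma}.$$

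\begin{corollary}
In this setting, if $J_F=\alpha J_G$ and $\varsigma\ge\varsigma_0>0$ on $\mathcal C$, then
$$\sup_x|\PP(M_n\le x)-\PP(M\le x)|=O(n^{-1/2}\log n),$$
uniformly over all such sets $\mathcal C$.
\end{corollary}
\textbf{Proof.} Theorem \ref{upper} gives a coupling with $\PP(|M_n-M|>\varepsilon)\le\varepsilon$ for some $\varepsilon=O(n^{-1/2}\log n)$. The variable $M$ is the supremum of the absolute value of a separable centered Gaussian process with unit variances. By \cite[Corollary 2.1]{cck}, it satisfies $\PP(|M-x|\le\varepsilon)\le4\varepsilon(\E M+1)$ for all $x$. Finally, $\E M$ is bounded uniformly in $\mathcal C$, because $\|\X\|\le C(\|B\|+|Z|)$. $\square$\\

The corollary uses the true covariance. The error made in estimating it is a separate matter.

\section*{Appendix: proof of Theorem \ref{upper}}
Write $e_n=n^{-1/2}\log n$ and $\rho_n=\rho_n(\gamma)$. Let $r_n=h_n^{1/(1-\gamma)}$ if $\gamma\le1/2$, and $r_n=h_n^2$ otherwise. The exponent $\lambda$ of \eqref{hol} equals $\gamma$ if $\gamma\le1/2$, and lies in $(1/2,1)$ otherwise. Hence
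\begin{equation}\label{scales}
h_n^2\le r_n,\qquad h_nr_n^\gamma\le h_nr_n^\lambda\le r_n,\qquad e_n\le\sqrt{r_n\log n}\le\rho_n.
\end{equation}
We say that a random quantity is $O^*(x_n)$ if it is bounded in absolute value by $Cx_n$ outside an event of probability at most $Cn^{-1/2}$. For a process, the bound is on the supremum. Brownian bridges are extended by zero outside $[0,1]$. We use three known facts.
\begin{itemize}
\item[(F1)] The uniform empirical process of $n$ observations can be coupled with a Brownian bridge so that their difference is $O^*(e_n)$ \cite[Theorem 3]{kmt}.
\item[(F2)] For $N$ independent copies of a variable with a density and a finite third moment, the standardized sum is within $O(N^{-1/2})$ of the standard normal law in total variation \cite{sm}.
\item[(F3)] A Brownian bridge satisfies $\|B\|=O^*(\sqrt{\log n})$ and, for $1/n\le\delta\le1$,
$$\sup_{|u-v|\le\delta}|B(u)-B(v)|=O^*(\sqrt{\delta\log n}).$$
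This follows from the reflection principle and a union bound.
\end{itemize}
The proof has four parts. Part I reduces the problem to a process indexed by thresholds, and Part II approximates that process by a randomly time-changed bridge. Part III removes a deterministic time change. Part IV treats the random one by conditioning.

\subsection*{Part I}
Let $\xi_n(\tau)=\sqrt n\,[G_n(\tau(\hat z))-G(\tau(z))]$. By Fubini's theorem,
$$J(w,f)=\int W(u_\tau,G(z))\,\nu(d\tau).$$
Almost surely there are no ties. If $G_n(\hat z)\ge G(z)/2$, comparing a Riemann sum with its integral gives
$$\Big|\hat J_n(w,f)-\int W\big(G_n(\tau(\hat z)),G_n(\hat z)\big)\,\nu(d\tau)\Big|\le K/n.$$
Taylor's formula on $D$ then yields
$$\big\|\sqrt n(\hat J_n-J)-\X\big\|\le2K\|\xi_n-\xi\|+Cn^{-1/2}(1+\|\xi_n\|^2).$$
Since $\|\xi\|=O^*(\sqrt{\log n})$, it suffices to find a coupling in which
\begin{equation}\label{goal}
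\|\xi_n-\xi\|=O^*(\rho_n).
\end{equation}
This also ensures $G_n(\hat z)\ge G(z)/2$ outside an event of probability $O(n^{-1/2})$.

Next we dispose of $\theta$. Sampling from $G_\theta$ with thresholds $\tau$ is the same as sampling from $G$ with thresholds $s\mapsto\tau(\theta s)/\theta$. For $|\theta-1|\le h_n$, these have first and second derivatives bounded by $2K$ on a fixed neighbourhood of $z$. For two original thresholds, let $\Delta=|\tau(z)-\tilde\tau(z)|$ and $\Delta'=|\tau(\theta z)-\tilde\tau(\theta z)|$. By \eqref{exp} and Taylor's formula,
$$\Delta\le\Delta'+Ch_n\Delta^\gamma+Ch_n^2.$$
By \eqref{scales}, the middle term is at most $\Delta/2$ once $\Delta$ exceeds a large multiple of $r_n$ (for $\gamma=1$, once $n$ is large). Hence $\Delta\le2\Delta'+Cr_n$. Also $|\tau'(\theta z)-\tilde\tau'(\theta z)|\le2K\Delta^\gamma+Ch_n$. Using \eqref{scales} again, we see that the rescaled class satisfies
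\begin{equation}\label{relax}
|\tau'(z)-\tilde\tau'(z)|\le C_0\big(|\tau(z)-\tilde\tau(z)|^\gamma+r_n/h_n\big).
\end{equation}
From now on we take $\theta=1$, and prove \eqref{goal} with \eqref{relax} in place of \eqref{exp}.

\subsection*{Part II}
Set $p=1$ for the mean line. For each line we construct the sample, a Brownian bridge $B$ and a standard normal variable $\eta$ independent of $B$, such that
\begin{equation}\label{tc}
\xi_n(\tau)=\sqrt p\,B\big(v_\tau+a_\tau Z/\sqrt n\big)+p\,a_\tau Z+O^*(e_n),\qquad Z=A(B)+\sigma\eta.
\end{equation}
Here $v_\tau=u_\tau/p$, and the numbers $a_\tau$, the constant $\sigma>0$ and the linear functional $A$ are given below. We also check that
\begin{equation}\label{copy}
\tau\mapsto\sqrt p\,B(v_\tau)+p\,a_\tau Z\quad\text{is a copy of }\xi.
\end{equation}
The maps $s\mapsto G(\tau(s))$ have uniformly bounded and uniformly Lipschitz derivatives near $z$. So, once we know that $\hat z=z+Z/\sqrt n+O^*(h_n^2)$, we have
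\begin{equation}\label{tay}
G(\tau(\hat z))=u_\tau+d_\tau Z/\sqrt n+O^*(h_n^2).
\end{equation}

\emph{The mean line.} Fix $L>z$ with $G(L)<1$. Let $\mu_L$ and $s_L^2$ be the mean and variance of $Y-L$ given $Y>L$. Take uniform variables $U_1,\dots,U_n$ and a bridge $B$ as in (F1), and put $Y_j=G^{-1}(U_j)$ when $U_j\le G(L)$. The number $N$ of remaining indices satisfies $N/n=1-G(L)+O^*(h_n)$.

Given the $U_j$ and $B$, draw the remaining $N$ incomes independently from the law of $Y$ given $Y>L$, and couple their standardized sum maximally with a standard normal $\eta$. The conditional law of $\eta$ is always standard normal, so $\eta$ is independent of $B$. By (F2), $\eta$ equals the standardized sum except with probability $O(n^{-1/2})$.

Let $\alpha_n=\sqrt n(G_n-G)$, so that $\alpha_n=B\circ G+O^*(e_n)$ on $(-\infty,L]$. Splitting $y=\min(y,L)+(y-L)_+$ gives, outside the exceptional event,
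$$\sqrt n(\bar Y-\E Y)=-\int_0^L\alpha_n(y)\,dy-\mu_L\alpha_n(L)+s_L\sqrt{N/n}\;\eta.$$
Thus $\sqrt n(\hat z-z)=Z+O^*(e_n)$, with
\begin{equation}\label{A}
A(B)=-k\int_0^LB(G(y))\,dy-k\mu_LB(G(L)),\qquad\sigma=ks_L\sqrt{1-G(L)}.
\end{equation}
Now $\xi_n(\tau)=\alpha_n(\tau(\hat z))+\sqrt n\,[G(\tau(\hat z))-u_\tau]$. By \eqref{tay} and (F3) with $\delta=Ch_n^2$, we obtain \eqref{tc} with $a_\tau=d_\tau$. The multivariate central limit theorem for $(\alpha_n,\sqrt n(\hat z-z))$ identifies the joint law of $Z$ and the restriction of $B$ to $[0,G(L)]$, which gives \eqref{copy}.

\emph{The quantile line.} Let $l=\lceil np\rceil$ and $U=G(Y_{l,n})$. As in \cite{cr}, we use exponential spacings: $U=S/(S+S')$, where $S$ and $S'$ are independent sums of $l$ and $n+1-l$ standard exponential variables. Applying (F2) to each sum and expanding the ratio gives
$$U=p+\sqrt{p(1-p)/n}\;\eta+O^*(h_n^2).$$
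The function $G^{-1}$ has a Lipschitz derivative near $p$. So $\hat z=z+Z/\sqrt n+O^*(h_n^2)$, with $A=0$ and $\sigma=k\sqrt{p(1-p)}/g(m)$.

The ratios $G(Y_{j,n})/U$, $j<l$, are the order statistics of $l-1$ uniform variables, and are independent of $U$. Couple them by (F1) with a bridge $B$, independently of $(U,\eta)$, and complete the sample from its conditional law. Since $\tau(\hat z)\le Y_{l,n}$, the ratio $V_\tau=G(\tau(\hat z))/U$ lies in $[0,1]$, and
$$G_n(\tau(\hat z))=pV_\tau+\sqrt{p/n}\;B(V_\tau)+O^*(h_n^2).$$
By \eqref{tay} and the expansion of $U$,
$$V_\tau=v_\tau+a_\tau Z/\sqrt n+O^*(h_n^2),\qquad a_\tau=\frac1p\Big(d_\tau-v_\tau\frac{g(m)}k\Big).$$
With (F3) this proves \eqref{tc}. The process $u\mapsto\sqrt pB(u/p)-(u/p)g(m)Z/k$ on $[0,p]$ is the restriction of a standard Brownian bridge, and its value at $p$ is $-g(m)Z/k$. This is the joint law with $Z$ required in \eqref{xi}, so \eqref{copy} holds.

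\subsection*{Part III}
We first replace the numbers $a_\tau$ by a function of $v_\tau$. If $\gamma>0$, let
$$b_0(y)=\inf_{\tau\in\T}\{\tau'(z)+C_0|y-\tau(z)|^\gamma\},$$
and if $\gamma=0$, let $b_0\equiv1$. This function is $\gamma$-H\"older, and $|b_0(\tau(z))-\tau'(z)|\le Cr_n/h_n$ by \eqref{relax}. Because $\iota\in\T$, the same is true of $b=b_0-b_0(z)+1$.

Keep $b$ on $[0,z]$ and continue it to $[z,\infty)$ as a bounded Lipschitz function. For the mean line, let it vanish on $[L,\infty)$. For the quantile line, let $b(m)=1/k$, which agrees with $b(z)=1$ when $k=1$.

Since $g$ vanishes on every interval where $G$ is constant, we may define a function $d$ by $d(G(y))=b(y)g(y)$ for $y\ge0$. It satisfies $d(0)=0$, and it is $\lambda$-H\"older by \eqref{hol}. For the mean line put $a=d$, with $a(1)=0$. For the quantile line put $a(v)=[d(pv)-v\,d(p)]/p$. In both cases $a$ is defined on $[0,1]$, and
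\begin{equation}\label{a}
a(0)=a(1)=0,\qquad|a(u)-a(v)|\le C|u-v|^\lambda,\qquad|a_\tau-a(v_\tau)|\le Cr_n/h_n.
\end{equation}
For the mean line we also have $a(G(L))=0$ and $|a(G(y))|\le Cg(y)$.

Fix $C_*$ such that $\PP(|Z|>C_*\sqrt{\log n})\le n^{-1/2}$. Let $|h|\le C_*h_n$ be deterministic, and put $V(u)=u+ha(u)$. This map need not be monotone. We claim that there are Brownian bridges $B$ and $B'$ such that, uniformly in $h$,
\begin{equation}\label{det}
\|B\circ V-B'\|=O^*(\rho_n),\qquad A(B)-A(B')=O^*(\rho_n).
\end{equation}

Choose an integer $j_n$ with $C_1r_n\le2^{-j_n}<2C_1r_n$. If $C_1$ is large, then \eqref{scales} and \eqref{a} give $|h|\,|a(u)-a(v)|\le|u-v|/2$ whenever $|u-v|\ge2^{-j_n}$. So $V$ is strictly increasing on the grid of multiples of $2^{-j_n}$, and it fixes $0$ and $1$. For each dyadic interval $Q=[x,x+2\ell]\subset[0,1]$ with $\ell\ge2^{-j_n}$, let
$$\ell_1=V(x+\ell)-V(x),\qquad\ell_2=V(x+2\ell)-V(x+\ell).$$
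At grid points $u\in Q$ define
$$s_Q^V(u)=\sqrt{\frac{\ell_1\ell_2}{\ell_1+\ell_2}}\ \min\Big\{\frac{V(u)-V(x)}{\ell_1},\frac{V(x+2\ell)-V(u)}{\ell_2}\Big\},$$
and let $s_Q^V=0$ outside $Q$. Let $s_Q$ be the same expression with $V$ replaced by the identity. Take independent standard normal variables $\eta_Q$ and put, at grid points,
$$B(V(u))=\sum_Q\eta_Qs_Q^V(u),\qquad B'(u)=\sum_Q\eta_Qs_Q(u).$$
This is L\'evy's construction by successive conditioning, carried out on two partitions with the same variables, so both vectors have the required laws. Complete $B$ and $B'$ between their grid points by adding rescaled independent bridges to the linear interpolants.

Each of the four increments of $V$ in $s_Q^V(u)$ differs from the corresponding increment of the identity by at most $Ch_n\ell^\lambda$. As a function of these four increments, $s_Q^V(u)$ is homogeneous of degree $1/2$, and it has Lipschitz constant at most $C\ell^{-1/2}$ on $[\ell/2,3\ell/2]^2\times[0,3\ell]^2$. Therefore $|s_Q^V(u)-s_Q(u)|\le Ch_n\ell^{\lambda-1/2}$. A grid point is interior to at most one $Q$ of each length, so
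$${\rm Var}\,[B(V(u))-B'(u)]\le Ch_n^2\sum_{j=1}^{j_n}2^{j(1-2\lambda)}\le\begin{cases}Cr_n,&\gamma<1/2,\\ Ch_n^2\log n,&\gamma=1/2,\\ Ch_n^2,&\gamma>1/2.\end{cases}$$
In each case the bound is $C\rho_n^2/\log n$. There are at most $n$ grid points, so the maximum difference over the grid is $O^*(\rho_n)$. Moving $u$ to the nearest grid point changes both $u$ and $V(u)$ by at most $Cr_n$. By (F3), the first assertion of \eqref{det} follows.

The second assertion concerns only the mean line. By the first, $A(B')=A(B\circ V)+O^*(\rho_n)$. Since $V$ fixes $G(L)$,
$$A(B)-A(B\circ V)=k\int_0^L\big[B(V(G(y)))-B(G(y))\big]\,dy.$$
This is a centered normal variable, and it suffices to show that its standard deviation is at most $Ch_n$. We have $|V(G(y))-G(y)|\le C_2h_ng(y)$. Let $C_3$ be $4C_2$ times the Lipschitz constant of $g$.

Where $g(y)\le C_3h_n$, the two arguments of $B$ differ by at most $Ch_n^2$, so the integrand has standard deviation at most $Ch_n$. Let $H$ be the rest of $[0,L]$. For $y\in H$ we have $g\ge g(y)/2$ within distance $2C_2h_n$ of $y$, and hence
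$$G(y-2C_2h_n)\le V(G(y))\le G(y+2C_2h_n).$$
The integral over $H$ equals $\int_0^1\chi\,dB$, where
$$\chi(v)=\int_H\big[\I(v\le V(G(y)))-\I(v\le G(y))\big]\,dy.$$
The integrand here vanishes unless $|y-G^{-1}(v)|\le2C_2h_n$, so $|\chi|\le4C_2h_n$. The variance of $\int\chi\,dB$ is at most $\int\chi^2\le Ch_n^2$. This completes the proof of \eqref{det}.

\subsection*{Part IV}
The time change in \eqref{tc} depends on $Z$, which for the mean line is correlated with $B$. Let $\beta(u)={\rm cov}(B(u),Z)/{\rm Var}\,Z$. Since $A$ is integration against a finite signed measure, $\beta$ is bounded and Lipschitz on $\R$. By Gaussian regression, the conditional law of $B$ given $Z=x$ is the law of $B+(x-Z)\beta$.

Fix $|x|\le C_*\sqrt{\log n}$. On an auxiliary space, take the pair $(B,B')$ of Part III for $h=x/\sqrt n$, together with an independent standard normal $\eta$. Put $Z_1=A(B)+\sigma\eta$, $Z_2=A(B')+\sigma\eta$, and
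$$B_x=B+(x-Z_1)\beta,\qquad B'_x=B'+(x-Z_2)\beta.$$
Both processes have the conditional law just described. By \eqref{det},
$$B_x\circ V-B_x'=(B\circ V-B')+(x-Z_1)(\beta\circ V-\beta)+(Z_2-Z_1)\beta=O^*(\rho_n)$$
uniformly in $x$, since the middle term is $O^*(h_n\sqrt{\log n})=O^*(e_n)$. For $|x|>C_*\sqrt{\log n}$, use the same construction with $h=0$.

The pair $(B_x,B'_x)$ is a measurable function of $x$ and of random inputs whose law does not depend on $x$. We may therefore substitute for $x$ an independent variable with the law of $Z$. After renaming, this yields a triple $(B,B',Z)$ in which $(B,Z)$ and $(B',Z)$ both have the law of the pair in Part II, and
$$\sup_{0\le u\le1}\big|B(u+a(u)Z/\sqrt n)-B'(u)\big|=O^*(\rho_n).$$
Adjoin $B'$ to the space of Part II through its conditional law given $(B,Z)$.

By \eqref{a}, replacing $a_\tau$ by $a(v_\tau)$ in the argument of $B$ in \eqref{tc} moves that argument by $O^*(r_n)$. By (F3) and \eqref{scales}, this costs $O^*(\rho_n)$. We conclude that
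$$\xi_n(\tau)=\sqrt p\,B'(v_\tau)+p\,a_\tau Z+O^*(\rho_n).$$
In view of \eqref{copy}, this is \eqref{goal}, and the theorem is proved. $\square$

\begin{thebibliography}{99}
\bibitem{bah} Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.
\bibitem{bde} Beirlant, J. and Deheuvels, P. (1990). On the approximation of P--P and Q--Q plot processes by Brownian bridges. \emph{Statist. Probab. Lett.} 9, 241--251.
\bibitem{bd} Blackorby, C. and Donaldson, D. (1980). Ethical indices for the measurement of poverty. \emph{Econometrica} 48, 1053--1060.
\bibitem{bccr} Burke, M. D., Cs\"org\H{o}, M., Cs\"org\H{o}, S. and R\'ev\'esz, P. (1979). Approximations of the empirical process when parameters are estimated. \emph{Ann. Probab.} 7, 790--810.
\bibitem{cy} Cattaneo, M. D. and Yu, R. R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.
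\bibitem{cck} Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.
\bibitem{cr} Cs\"org\H{o}, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. \emph{Ann. Statist.} 6, 882--894.
\bibitem{dd} Davidson, R. and Duclos, J.-Y. (2000). Statistical inference for stochastic dominance and for the measurement of poverty and inequality. \emph{Econometrica} 68, 1435--1464.
\bibitem{kie} Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In \emph{Nonparametric Techniques in Statistical Inference}, 299--319. Cambridge University Press.
\bibitem{kmt} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
\bibitem{lkd} Lo, G. S., Kpanzou, T. A. and Da, G. B. O. (2025). General asymptotic representations of indexes based on the functional empirical process and the residual functional empirical process and applications. arXiv:2508.04905.
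\bibitem{por} Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40, 1714--1736.
\bibitem{pre} Preston, I. (1995). Sampling distributions of relative poverty statistics. \emph{J. Roy. Statist. Soc. Ser. C} 44, 91--99.
\bibitem{sl} Seck, C. T. and Lo, G. S. (2017). Uniform weak convergence of poverty measures with relative poverty lines. arXiv:1711.06249.
\bibitem{sm} Sirazhdinov, S. Kh. and Mamatov, M. (1962). On convergence in the mean for densities. \emph{Theory Probab. Appl.} 7, 424--428.
\bibitem{str} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.
\bibitem{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{zh} Zheng, B. (2001). Statistical inference for poverty measures with relative poverty lines. \emph{J. Econometrics} 101, 337--356.
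\end{thebibliography}

\end{document}
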